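# d²K signal components match any K polynomial scores of degree d in Gaussian function-on-function linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal compression predicts a functional response linearly from a few linear scores of the predictor curves. We ask how much can be gained when both the scores and the link from scores to response are nonlinear. For the function-on-function linear model with Gaussian predictors, we prove that signal compression with $d^2K$ components has no larger mean integrated squared error than any $K$ polynomial scores of degree at most $d$ combined with any measurable link. The result is free of the dimension and needs no condition on the spectra. The proof turns a nonlinear predictor into a low-rank linear one by averaging its derivative over a random two-dimensional sphere. With more components, the comparison extends to polynomial signals. For linear signals it also extends to scores selected for each subject from a finite collection, and to predictors with finite relative entropy from a Gaussian law. In the worst case, order $d^{2/3}K$ components are necessary. For a single score, this order is also sufficient up to a logarithmic factor.

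## 1 Introduction

Dimension reduction underlies most methods for regression with curves. General accounts are given by Ramsay and Silverman (2005) and Hsing and Eubank (2015). Classical methods replace each predictor curve by a few linear scores and predict linearly from them (Yao et al., 2005). Many later methods use nonlinear features. Examples include quadratic and interaction models (Yao and Müller, 2010; Luo and Qi, 2019), manifold representations (Chen and Müller, 2012), nonlinear sufficient dimension reduction (Li and Song, 2017) and truncated signatures (Fermanian, 2022). Much less is known about how far nonlinearity can reduce the number of scores.

We work with the model

$$Y(t)=\beta_0(t)+F(t)+\varepsilon(t),\qquad F(t)=\sum_{q=1}^Q\int_0^1\beta_q(t,s)X_q(s)\,ds,\qquad 0\le t\le1. \tag{1.1}$$

Here $X=(X_1,\dots,X_Q)$ has mean zero and $E\|X\|^2<\infty$, and the coefficient functions are square integrable. The noise $\varepsilon$ has mean zero and $E\|\varepsilon\|^2<\infty$, and is independent of $X$.

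The signal compression approach of Luo and Qi (2017) uses the Karhunen–Loève (KL) expansion $F=\sum_kZ_k\phi_k$. The $Z_k$ are uncorrelated linear scores of $X$ with unit variance. The $\phi_k$ are orthogonal, and $\sigma_k^2=\|\phi_k\|^2$ is nonincreasing. Keeping $r$ components gives the error

$$\mathcal L(r)=\sum_{k>r}\sigma_k^2 .$$

Luo and Qi base their method on the optimality of this truncation among all expansions with $r$ terms. A general compression, however, computes scores $f(X)=(f_1(X),\dots,f_K(X))$ and predicts $F$ by $g(f(X))$, where neither $f$ nor the link $g$ is linear. When $F=X$, this is an autoencoder. Can it do with far fewer scores than signal compression?

The answer is no if one of the two maps is linear. For a linear link this is the optimality of the KL expansion; see Bourlard and Kamp (1988) and Baldi and Hornik (1989) for autoencoders. For linear scores and Gaussian $X$, the best link is linear, and choosing the scores sequentially does not help (Traub et al., 1988). If neither map is restricted, one real score can encode all of $X$.

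Existing lower bounds between these extremes concern worst-case error (DeVore et al., 1989), Lipschitz links (Wu and Verdú, 2010; Cohen et al., 2022), or particular two-layer networks (Shevchenko et al., 2023). Polynomial scores with a nonlinear link were studied by Bigoni et al. (2022), who minimize an upper bound on the error.

The difficulty is that an unrestricted link can read a score to infinite precision, so covering arguments do not apply directly. Algebraic counts of the pieces of a level set grow with the number of variables, which is infinite for curves. We know of no earlier dimension-free comparison with the KL expansion that allows an arbitrary link, even for quadratic scores.

Our main result is that, for Gaussian $X$, any $K$ polynomial scores of degree at most $d$ and any measurable link satisfy

$$E\|F-g(f(X))\|^2\ \ge\ \mathcal L(d^2K). \tag{1.2}$$

To see the idea, let $F=B\xi$ with $\xi$ a standard normal vector, and let $u=g\circ f$ be smooth. Take three independent copies of $\xi$ as the columns of a matrix $\Xi$, and average the Jacobian matrix of $u$ over the unit sphere of $\mathbb R^3$:

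$$A=\int_{\mathbb S^2}Du(\Xi\omega)\,d\omega .$$

The gradient of each score is a polynomial of degree at most $d-1$ in $\omega$. Such polynomials on $\mathbb S^2$ form a space of dimension $d^2$, so $A$ has rank at most $d^2K$ whatever the link. Differentiation multiplies the squared norm of the $k$-th Hermite component of $u-B\xi$ by $k$. Averaging over $\mathbb S^2$ then multiplies it by $1/k$ for odd $k$ and by zero for even $k$. Hence the linear predictor with matrix $A$ has, on average, no larger error than $u$.

The ingredients have precedents. Average derivatives were used for index models by Härdle and Stoker (1989). Gaussian circles were used by Pisier (1986) and, for polynomials, by Kane (2011). Averages over great spheres are known to gain derivatives (Strichartz, 1981). Our argument combines an exact Gaussian form of this gain with a rank bound that does not involve the link.

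Section 2 states (1.2) and extends it to nonlinear signals, selected scores and some non-Gaussian predictors. Section 3 studies how many components are really needed, and Section 4 lists what remains open. All proofs are in the supplementary material that follows.

## 2 Signal compression and polynomial scores

We write $\|\cdot\|$ for the $L^2$ norm of a curve and $|\cdot|$ for the Euclidean norm of a vector or tensor. For a statistic $S$ of $X$, let

$$\mathcal R(S)=\inf_g E\|F-g(S)\|^2,$$

where $g$ ranges over all measurable maps into $L^2[0,1]$. The smallest error in predicting $Y$ from $S$ is $\mathcal R(S)+E\|\varepsilon\|^2$. Throughout, $K$, $d$ and $p$ are positive integers.

### 2.1 Polynomial scores of Gaussian predictors

Let $\gamma$ be a Gaussian law on $L^2[0,1]^Q$. A *score of degree at most $d$* is an $L^2(\gamma)$ limit of polynomials of degree at most $d$, each in finitely many continuous linear functionals. When $X$ is Gaussian, $\gamma$ is its law. For $Q=1$, the class contains every score

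$$\kappa_0+\sum_{l=1}^d\int\!\cdots\!\int\kappa_l(s_1,\dots,s_l)X(s_1)\cdots X(s_l)\,ds_1\cdots ds_l \tag{2.1}$$

with square integrable kernels. For $Q>1$, we let (2.1) include products of different predictors. For Brownian motion, the class also contains the iterated stochastic integrals of order at most $d$. A single score may depend on infinitely many principal components of $X$.

**Theorem 2.1.** *Consider model (1.1), and let $r=d_1^2+\dots+d_K^2$.*

*(a). If $X$ is Gaussian and $f_j$ is a score of degree at most $d_j$ for $1\le j\le K$, then*

$$\mathcal R(f_1,\dots,f_K)\ \ge\ \mathcal L(r).$$

*(b). The same holds for scores of the form (2.1) if $X=RX_0$, where $X_0$ is centered Gaussian and $R$ is an independent real random variable with $ER^2=1$.*

The covariance of $X$ may be singular, and the predictor curves may be correlated. Part (b) covers, for example, $t$ processes with finite variance. For $d_1=\dots=d_K=1$, the bound is attained by $Z_1,\dots,Z_K$.

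For Gaussian predictors, the best error over all $K$ scores of degree at most $d$ therefore lies between $\mathcal L(d^2K)$ and $\mathcal L(K)$. If $\sigma_k^2\asymp k^{-a}$ with $a>1$, it has order $K^{1-a}$ for every fixed $d$. Thus polynomial scores of fixed degree cannot improve the rate of signal compression, whatever the link.

The comparison carries over to estimated predictors. For $Q=1$ and $\sigma_r>0$, consider the estimator of Luo and Qi (2017) with $r$ components and $n$ observations. Under the conditions and tuning of their Theorem 2.3(a), its conditional prediction error is at most $\mathcal L(r)+E\|\varepsilon\|^2+O_P(n^{-1/2})$. For Gaussian $X$ and fixed $r=d^2K$, it therefore comes within $O_P(n^{-1/2})$ of every predictor based on $K$ scores of degree at most $d$, or does better. This includes predictors designed with full knowledge of the model.

### 2.2 Nonlinear signal functions

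In quadratic and interaction models, the signal is itself a polynomial in $X$. We say that a centered signal $F=F(X)$ with $E\|F\|^2<\infty$ has *degree at most $p$* if $\langle F,\phi\rangle$ is a score of degree at most $p$ for every $\phi\in L^2[0,1]$. Its KL expansion, $\mathcal L$ and $\mathcal R$ are defined as before.

**Theorem 2.2.** *Let $X$ be Gaussian, let $F$ have degree at most $p$, and let $f_1,\dots,f_K$ have degree at most $d$. Then*

$$\mathcal R(f_1,\dots,f_K)\ge\mathcal L(r),\qquad r=(4d)^{2p}\binom{K+p}{p}.$$

For fixed $d$ and $p$, the order $K^p$ cannot be improved. Let the KL scores of $F$ be all Hermite polynomials of degrees $1$ to $p$ in $K$ independent linear scores. These $K$ scores determine $F$, although $F$ has $\binom{K+p}{p}-1$ nonzero components.

### 2.3 Selected scores and non-Gaussian predictors

A method may use different scores for different subjects. Let $f^{(1)},\dots,f^{(N)}$ be vectors of $K$ scores each, and let $J=J(X)\in\{1,\dots,N\}$ be any measurable selection rule. The link sees both $J$ and $f^{(J)}(X)$.

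**Theorem 2.3.** *In model (1.1), suppose that the law $P$ of $X$ has finite relative entropy $\Delta=\int\log(dP/d\gamma)\,dP$ with respect to a Gaussian law $\gamma$. If all the scores have degree at most $d$, then*

$$\mathcal R\big(J,f^{(J)}\big)\ge\mathcal L(r)\qquad\text{for every integer } r\ge112\,d^2(K+\log N+\Delta).$$

The theorem covers piecewise polynomial scores on any partition into $N$ sets. It also covers any rule, sequential or not, that picks $K$ scores from a dictionary of size $M$; then $\log N\le K\log M$. Selection of linear coordinates from an orthonormal basis was studied by Litvak and Tikhomirov (2018) and Gao et al. (2026), who compare it with selection from the KL basis.

The entropy condition holds for an Itô process $dX=b(s)\,ds+dW(s)$ started at zero, when the adapted drift satisfies $E\int b^2\,ds<\infty$. In that case $\Delta\le\frac12E\int b^2\,ds$ with respect to Wiener measure (Lehec, 2013). Centering $X$ merely shifts $\gamma$.

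For fixed $d$, linear growth in each of $K$, $\log N$ and $\Delta$ is necessary. For $K$ this is clear. For the other two, let $F$ have the coordinates $\xi_i$ below in an orthonormal basis, so that each component reduces the error by one.

- If $\xi_1,\dots,\xi_N$ are independent standard normal variables, the index of the largest one reduces the error by at least $(E\max_i\xi_i)^2\sim2\log N$.
- Start from independent standard normal $\xi_0,\dots,\xi_m$, with distribution function $\Phi$. Reset the signs of $\xi_1,\dots,\xi_m$ according to the first $m$ binary digits of $2\Phi(|\xi_0|)-1$. The covariance remains the identity and $\Delta=m\log2$, while the single score $\xi_0$ reduces the error by $1+2m/\pi$.

## 3 The number of components needed

We now show that the number of components must grow as a power of $d$, and we identify the power for scores whose gradients are not nearly dependent.

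Let $X$ be Gaussian, with standardized principal component scores $\xi_1,\xi_2,\dots$. Let $f_1,\dots,f_K$ be polynomials in finitely many $\xi_i$ whose gradients are linearly independent at some point. Define

$$V_f=\det\big(\langle\nabla f_i,\nabla f_j\rangle\big)_{i,j\le K}^{1/2},\qquad \mathcal D(f)=E\log\frac{|\nabla f_1|\cdots|\nabla f_K|}{V_f}.$$

By Hadamard's inequality, $\mathcal D(f)\ge0$. It vanishes when $K=1$, and more generally when the gradients are orthogonal.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a). For all $K$ and $d$, there are a model (1.1) with Gaussian $X$ and polynomials $f_1,\dots,f_K$ of degree at most $d$, with $\mathcal D(f)=0$, such that $\mathcal R(f)<\mathcal L(r)$ for every integer $0\le r<cKd^{2/3}$.*

*(b). In every model (1.1) with Gaussian $X$, polynomials as above of degree at most $d$ satisfy $\mathcal R(f)\ge\mathcal L(r)$ for every integer*

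$$r\ge CK\{d\log(ed)\}^{2/3}+4\mathcal D(f).$$

*For $K=1$, this holds for every score of degree at most $d$, with $\mathcal D(f)$ replaced by zero.*

Thus one score of degree $d$ can be worth $d^{2/3}$ linear components and, up to a logarithmic factor, no more. The scores in (a) locate a rare large coordinate among very many. Theorem 2.1 has a larger exponent than (b), but it needs no condition on the gradients.

## 4 Discussion

For Gaussian predictors and a linear signal, polynomial scores of fixed degree can reduce the number of scores by at most a constant factor, whatever the link. The optimality of signal compression therefore persists, up to this factor, when both the scores and the link are nonlinear. Taking $F=X$ in the proofs gives the same conclusions for functional principal components.

Three questions remain open. First, for general families of scores, the best factor lies between order $d^{2/3}$ and $d^2$, and we have not closed this gap. By Theorem 3.1(b), a larger exponent than $2/3$ would require nearly dependent gradients. Second, Theorem 2.3 does not cover sequential choice from a continuum of nonlinear scores. Third, we do not treat general laws that are singular to all Gaussian laws, such as those with infinitely many independent uniform principal component scores.

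## Supplementary material

### A.I Preliminaries

Under $\gamma$, write $X=\mu+\sum_i\sqrt{\lambda_i}\,\xi_ie_i$, with $\lambda_i>0$, orthonormal $e_i$ and independent standard normal $\xi_i$. Let $H_\alpha(\xi)$ be the orthonormal Hermite polynomials, indexed by finitely supported multi-indices with total degree $|\alpha|$. The scores of degree at most $d$ form the closed span of $\{H_\alpha:|\alpha|\le d\}$.

We use the following standard facts in $\mathbb R^m$ (Janson, 1997). Let $w$ be smooth with all derivatives polynomially bounded, and let $w_k$ be its Hermite component of degree $k$. Then $E\,\partial^\alpha w=\sqrt{\alpha!}\,E[wH_\alpha]$. If $\xi,\xi'$ are jointly Gaussian standard normal vectors with cross-covariance $\rho I$, Mehler's formula gives

$$E\langle\nabla^pw(\xi),\nabla^pw(\xi')\rangle=\sum_{k\ge p}k(k-1)\cdots(k-p+1)\,\rho^{k-p}\,Ew_k^2. \tag{A.1}$$

The generating function is

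$$e^{\langle a,\xi\rangle-|a|^2/2}=\sum_\alpha a^\alpha H_\alpha(\xi)/\sqrt{\alpha!}. \tag{A.2}$$

**Lemma A.1.** *Let $s_k=E\{E[Z_k\mid S]^2\}$. If $\sum_ks_k\le r$ for an integer $r$, then $\mathcal R(S)\ge\mathcal L(r)$.*

*Proof.* The best link is $E[F\mid S]$, so $\mathcal R(S)=\sum_k\sigma_k^2(1-s_k)$. There is nothing to prove if $F$ has at most $r$ components. Otherwise, since $0\le s_k\le1$,

$$\mathcal R(S)-\mathcal L(r)=\sum_{k\le r}\sigma_k^2(1-s_k)-\sum_{k>r}\sigma_k^2s_k\ge\sigma_{r+1}^2\Big(r-\sum_ks_k\Big)\ge0.\qquad\square$$

For $f=(f_1,\dots,f_K)$, define under $\gamma$

$$G_p(f)=\sum_{|\alpha|=p}E\{E[H_\alpha\mid f]^2\}.$$

This is the squared Hilbert–Schmidt norm of $E[\,\cdot\mid f]$ on the Hermite polynomials of degree $p$. Hence, for orthonormal centered scores $Z_k$ of degree at most $p$,

$$\sum_kE\{E[Z_k\mid f]^2\}\le G_1(f)+\dots+G_p(f). \tag{A.3}$$

Since $C_c^\infty(\mathbb R^K)$ is dense in $L^2$ of the law of $f$,

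$$G_p(f)=\sup\sum_{\alpha\in\mathcal I}E\big[2H_\alpha\,g_\alpha(f)-g_\alpha(f)^2\big], \tag{A.4}$$

where the supremum is over finite sets $\mathcal I$ of indices with $|\alpha|=p$ and over $g_\alpha\in C_c^\infty(\mathbb R^K)$. Each sum in (A.4) is continuous under convergence of $f$ in probability. Therefore, a bound on $G_p$ that depends only on $p$, $K$ and the degrees need only be proved for polynomials in finitely many $\xi_i$.

### A.II Averages over random spheres

Let $\Xi$ be an $m\times(2p+1)$ matrix with independent standard normal entries. Let $d\omega$ be the uniform probability measure on the unit sphere $\mathbb S^{2p}$ of $\mathbb R^{2p+1}$. Define the random tensor

$$A_pw=\int_{\mathbb S^{2p}}(\nabla^pw)(\Xi\omega)\,d\omega .$$

**Lemma A.2.** *If $w$ is smooth with all derivatives polynomially bounded, then*

$$E A_pw=E\nabla^pw(\xi),\qquad E|A_pw|^2\le(2p-1)!!\;Ew(\xi)^2 .$$

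*For $p=1$ we have exactly $E|A_1w|^2=\sum_{k\ \mathrm{odd}}Ew_k^2$.*

*Proof.* For fixed $\omega,\omega'$, the vectors $\Xi\omega$ and $\Xi\omega'$ are standard normal with cross-covariance $\rho I$, where $\rho=\langle\omega,\omega'\rangle$. This gives the first identity.

To compute $E|A_pw|^2$, integrate (A.1) over $\omega$ and $\omega'$. The series is dominated by its finite value at $\rho=1$. The odd moments of $\rho$ vanish, and

$$\iint\rho^{2j}\,d\omega\,d\omega'=\frac{(2j-1)!!}{(2p+1)(2p+3)\cdots(2p+2j-1)}=\frac{(2p-1)!!}{(2j+1)(2j+3)\cdots(2j+2p-1)} .$$

Consequently,

$$E|A_pw|^2=(2p-1)!!\sum_{j\ge0}\frac{(2j+1)(2j+2)\cdots(2j+p)}{(2j+1)(2j+3)\cdots(2j+2p-1)}\,Ew_{2j+p}^2 .$$

Each fraction is at most one, and equals one when $p=1$. $\square$

**Lemma A.3.** *If $f_j$ has degree at most $d_j\le d$ for $1\le j\le K$, then*

$$G_1(f)\le\sum_{j=1}^Kd_j^2,\qquad G_p(f)\le(15d^2)^p\binom{K+p}{p}\quad(p\ge1).$$

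*Proof.* By (A.4), we may assume that the $f_j$ are polynomials on $\mathbb R^m$, with $m$ large enough to include the indices in $\mathcal I$. Put $u_\alpha=g_\alpha\circ f$.

*Step 1: a subspace that does not depend on the link.* By the chain rule,

$$\nabla^p(g\circ f)=\sum_{\nu\in\mathbb N^K,\ 1\le|\nu|\le p}\{(\partial^\nu g)\circ f\}\,W_\nu ,$$

where the tensor fields $W_\nu$ do not depend on $g$. Each entry of $W_\nu$ is a sum of products of $|\nu|$ derivatives of the $f_j$, of total order $p$. It is thus a polynomial of degree at most $|\nu|d-p\le p(d-1)$.

Fix $\Xi$, and let $\mathcal E$ be the span of all $W_\nu(\Xi\omega)$ with $\omega\in\mathbb S^{2p}$. Then $A_p(g\circ f)\in\mathcal E$ for every smooth $g$.

*Step 2: its dimension.* If the coordinates of a vector-valued function lie in a function space of dimension $b$, its values span at most $b$ dimensions.

Using the equation of the sphere, a polynomial on $\mathbb S^{2p}$ can be reduced, without raising its degree, so that its first variable has exponent at most one. Hence the polynomials of degree at most $l$ on $\mathbb S^{2p}$ form a space of dimension at most

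$$\binom{l+2p}{2p}+\binom{l+2p-1}{2p}.$$

For $p=1$, the fields are $\nabla f_1,\dots,\nabla f_K$. Taking $l=d_j-1$ gives $\dim\mathcal E\le b_1:=\sum_jd_j^2$. For general $p$, take $l=p(d-1)$ and use $\binom{a}{k}\le(ea/k)^k$. This gives

$$\dim\mathcal E\le2\binom{p(d+1)}{2p}\binom{K+p}p\le b_p':=2(ed)^{2p}\binom{K+p}p .$$

*Step 3: the trace bound.* For $|\alpha|=p$, let $t_\alpha$ be the tensor equal to $\sqrt{\alpha!/p!}$ at the $p!/\alpha!$ index sequences of type $\alpha$, and zero elsewhere. These tensors are orthonormal, and $\langle\nabla^pw,t_\alpha\rangle=\sqrt{p!/\alpha!}\;\partial^\alpha w$. By Lemma A.2,

$$E\langle A_pu_\alpha,t_\alpha\rangle=\sqrt{p!}\;E[u_\alpha H_\alpha].$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and suppose $\dim\mathcal E\le b$. Then $\sum_\alpha|\Pi t_\alpha|^2\le b$. So for every $\Xi$,

$$\sum_{\alpha\in\mathcal I}\langle A_pu_\alpha,t_\alpha\rangle=\sum_{\alpha\in\mathcal I}\langle A_pu_\alpha,\Pi t_\alpha\rangle\le\Big(b\sum_{\alpha\in\mathcal I}|A_pu_\alpha|^2\Big)^{1/2}.$$

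Take expectations and apply Lemma A.2. With $x=\sum_\alpha Eu_\alpha^2$ and $(2p-1)!!/p!\le2^{p-1}$, we obtain

$$\sum_{\alpha\in\mathcal I}E[2u_\alpha H_\alpha-u_\alpha^2]\le2\sqrt{2^{p-1}bx}-x\le2^{p-1}b .$$

Taking $b=b_1$ for $p=1$ proves the first bound. Taking $b=b_p'$ and using $2e^2<15$ proves the second. $\square$

### A.III Proofs of Theorems 2.1 and 2.2

In model (1.1), the $Z_k$ are centered scores of degree one. Theorem 2.1(a) follows from (A.3), the first bound in Lemma A.3, and Lemma A.1.

For part (b), condition on $R=\varrho$. Each $f_j(\varrho X_0)$ is a score of $X_0$ of degree at most $d_j$, and $X_0$ has the same covariance as $X$. By part (a), every link has conditional error at least $\varrho^2\mathcal L(r)$. Averaging over $R$ proves (b).

For Theorem 2.2, the $Z_k=\langle F,\phi_k\rangle/\sigma_k^2$ are orthonormal centered scores of degree at most $p$. By Lemma A.3,

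$$\sum_{j=1}^pG_j(f)\le\binom{K+p}p\sum_{j=1}^p(15d^2)^j\le\binom{K+p}p(1+15d^2)^p\le\binom{K+p}p(4d)^{2p}.$$

Now apply (A.3) and Lemma A.1. $\square$

### A.IV Proof of Theorem 2.3

The bounds for all Hermite degrees combine into an exponential inequality.

**Lemma A.4.** *Let $f$ consist of $K$ scores of degree at most $d$, let $\xi=(\xi_1,\dots,\xi_m)$, and let $u$ be any measurable $\mathbb R^m$-valued function of $f$. Then*

$$E_\gamma\exp\Big\{\frac{2\langle\xi,u\rangle-|u|^2}{50d^2}\Big\}\le e^K .$$

*Proof.* Choose $\rho>0$ with $1+\rho^{-2}=25d^2$. Put $a=\rho u/(1+\rho^2)$ and $c_\alpha=e^{-|a|^2/2}a^\alpha/\sqrt{\alpha!}$. The $c_\alpha$ are functions of $f$, and $\sum_\alpha c_\alpha^2=1$. By (A.2), the exponential in the lemma equals

$$\exp\{\rho\langle\xi,a\rangle-(1+\rho^2)|a|^2/2\}=\sum_{\alpha\in\mathbb N^m}\rho^{|\alpha|}c_\alpha H_\alpha(\xi).$$

The sum of absolute values is at most $(\sum_\alpha\rho^{2|\alpha|}H_\alpha^2)^{1/2}$, whose second moment is $(1-\rho^2)^{-m}$. We may therefore take expectations term by term and replace $H_\alpha$ by $E[H_\alpha\mid f]$. By the Cauchy–Schwarz inequality and Lemma A.3, the expectation is at most

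$$\Big(1+\sum_{p\ge1}\rho^{2p}G_p(f)\Big)^{1/2}\le(1-15d^2\rho^2)^{-(K+1)/2}\le(8/3)^{(K+1)/2}\le e^K,$$

where we used $\rho^{-2}\ge24d^2$. $\square$

Let $S=(J,f^{(J)})$ and $u=E_P[\xi\mid S]$, with $\xi=(\xi_1,\dots,\xi_m)$. We can write $u=u_J(f^{(J)})$ for measurable maps $u_1,\dots,u_N$, which defines $u$ under $\gamma$ as well. Put

$$\Psi=(2\langle\xi,u\rangle-|u|^2)/(50d^2).$$

Summing Lemma A.4 over the $N$ possible values of $J$ gives $E_\gamma e^\Psi\le Ne^K$. We also have $E_P\Psi=E_P|u|^2/(50d^2)$. The entropy inequality $E_P\Psi\le\Delta+\log E_\gamma e^\Psi$ now yields

$$E_P|u|^2\le50d^2(K+\log N+\Delta). \tag{A.5}$$

It remains to standardize under $P$. Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $\mathrm{Cov}_P(\xi)$, with eigenvalues $c_i$. These are positive because $P\ll\gamma$. Relative entropy decreases on passing to marginals, and the normal law maximizes entropy for a given covariance. Hence

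$$\sum_i(c_i-1-\log c_i)\le2\Delta .$$

Every term is nonnegative, and a term with $c_i<1/2$ exceeds $\log2-1/2>1/6$. So there are at most $12\Delta$ such indices.

The squared Hilbert–Schmidt norm of $E_P[\,\cdot\mid S]$ on the span of the centered $\xi_1,\dots,\xi_m$ is $\sum_i\mathrm{Var}_P\langle u,v_i\rangle/c_i$. Each term is at most one. By (A.5), the sum is at most

$$12\Delta+2E_P|u|^2\le112d^2(K+\log N+\Delta).$$

This bound does not depend on $m$, so it holds on the closed span of all the centered $\xi_i$ in $L^2(P)$. The expansion of $X$ in Section A.I holds $P$-almost surely, and converges in mean square because $E_P\|X\|^2<\infty$. The closed span therefore contains every $Z_k$. Lemma A.1 completes the proof. $\square$

### A.V Proof of Theorem 3.1(a)

We first construct one polynomial with large $G_1$. The construction uses a Chebyshev polynomial near the end of an interval, as in Nisan and Szegedy (1994), followed by the usual binomial amplification.

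Let $L$ be a large integer and $m=\lfloor0.1/P(\xi_1>L)\rfloor$, so that $m\le e^{L^2}$. Put

$$I_0=[-3L,L],\qquad I_1=[L+0.1/L,\ L+3/L].$$

Let $T_L$ be the Chebyshev polynomial of degree $L$, and let

$$y(x)=\tfrac14\big\{1+T_L\big((x+L)/(2L)\big)\big\}.$$

Then $0\le y\le1/2$ on $I_0$. As $L\to\infty$, $T_L(1+a/(2L^2))\to\cosh\sqrt a$ uniformly for $0.1\le a\le3$. These limits lie in $[1.05,2.92]$, so $0.51\le y\le1$ on $I_1$ for large $L$.

With $\ell=60000L^2$, define

$$b(x)=\sum_{0.505\ell\le k\le\ell}\binom{\ell}{k}y(x)^k\{1-y(x)\}^{\ell-k},\qquad v(\xi)=\sum_{i=1}^mi\,b(\xi_i).$$

By Hoeffding's inequality, $b$ is within $e^{-3L^2}\le m^{-3}$ of zero on $I_0$ and of one on $I_1$. The degree of $v$ is at most $60000L^3$.

Let $B_0$ be the event that all $m$ coordinates lie in $I_0$. For $1\le i\le m$, let $B_i$ be the event that $\xi_i\in I_1$ and all the others lie in $I_0$. On $B_i$ we have $|v-i|\le1/m<1/2$, for $0\le i\le m$. Since $P(\xi_1>L+a/L)/P(\xi_1>L)\to e^{-a}$,

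$$P(B_0)\to e^{-0.1},\qquad P\Big(\bigcup_{i\ge1}B_i\Big)\to0.1(e^{-0.1}-e^{-3})e^{-0.1}>0.077 .$$

The probability that none of $B_0,\dots,B_m$ occurs tends to a number below $0.018$.

Let $\hat\imath$ be the element of $\{0,\dots,m\}$ nearest to $v$, and set $\xi_0=0$. For large $L$,

$$E\xi_{\hat\imath}\ge0.077L-0.018(2L)-mE(|\xi_1|-2L)_+\ge0.04L .$$

Because $\hat\imath$ is a function of $v$, we also have $E\xi_{\hat\imath}\le E\big|E[\xi\mid v]\big|\le G_1(v)^{1/2}$. Taking $L=\lfloor(d/60000)^{1/3}\rfloor$ gives $G_1(v)\ge cd^{2/3}$ for large $d$. For the remaining values of $d$, take $m=1$ and $v=\xi_1$, and decrease $c$.

Now let $f_1,\dots,f_K$ be copies of $v$ on $K$ disjoint blocks of coordinates. Then $\mathcal D(f)=0$ and $G_1(f)=KG_1(v)$. Take $Q=1$, $X=\sum_{i\le Km}\xi_ie_i$ and $\beta_1(t,s)=\sum_{i\le Km}e_i(t)e_i(s)$. In this model,

$$\mathcal R(f)=Km-G_1(f),\qquad\mathcal L(r)=(Km-r)_+ ,$$

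which proves (a). $\square$

### A.VI Proof of Theorem 3.1(b)

Write $h$ for differential entropy, $\Lambda=\{d\log(ed)\}^{2/3}$, and $C$ for absolute constants. We use three known results.

- If $\xi,\xi'$ are jointly Gaussian standard normal vectors with cross-covariance $\rho I$ and $0\le\rho\le1$, then $P(\xi\in B,\xi'\in B)\le P(\xi\in B)^{2/(1+\rho)}$ for every Borel set $B$. This is Gaussian hypercontractivity applied to an indicator (Janson, 1997).
- A nonzero polynomial $w$ of degree at most $d$ in Gaussian variables satisfies $P\{|w|\le t(Ew^2)^{1/2}\}\le Cd\,t^{1/d}$ for $t>0$ (Carbery and Wright, 2001). Integrating this bound, and using Markov's inequality for the upper tail, gives $E\big|\log|w|-\frac12\log Ew^2\big|\le Cd^2$. In particular, all the logarithms of polynomials below are integrable.
- By Bézout's theorem, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees.

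*Step 1: reduction to entropies.* Write $\xi=(\eta+\eta')/\sqrt2$ with independent standard normal $\eta,\eta'\in\mathbb R^m$. A law with mean $a$ has relative entropy at least $|a|^2/2$ from the standard normal law. Also, $E[\eta\mid f]=E[\xi\mid f]/\sqrt2$. Hence the mutual information satisfies

$$G_1(f)/4\le I(f;\eta)\le\sum_{j=1}^Kh(f_j)-h(f\mid\eta). \tag{A.6}$$

The next two steps show in particular that these entropies are finite.

*Step 2: a lower bound for $h(f\mid\eta)$.* Represent $\eta'=\Xi\omega$, where $\Xi$ is now an $m\times(K+1)$ standard Gaussian matrix, $\omega$ is uniform on $\mathbb S^K$, and $\eta,\Xi,\omega$ are independent. Given $(\eta,\Xi)$, the vector $f$ is a polynomial function of $\omega$.

If the columns of $O$ form an orthonormal basis of $\omega^\perp$, the Jacobian of this function on the sphere is

$$\mathrm{Jac}=2^{-K/2}\big|\det\{Df(\xi)\,\Xi O\}\big| .$$

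Given $\omega$, the matrix $\Xi O$ is standard Gaussian and independent of $\xi$. So $\mathrm{Jac}$ has the law of $2^{-K/2}V_f\,\chi_1\cdots\chi_K$, with independent chi variables having $1,\dots,K$ degrees of freedom. In particular, it is almost surely positive.

By Bézout's theorem, each value of $f$ has at most $2d^K$ nonsingular preimages on the sphere. The change of variables formula therefore gives

$$h(f\mid\eta)\ge h(f\mid\eta,\Xi)\ge\log\mathrm{area}(\mathbb S^K)+E\log\mathrm{Jac}-\log(2d^K).$$

We have $\mathrm{area}(\mathbb S^K)=2\pi^{(K+1)/2}/\Gamma((K+1)/2)\ge(K!)^{-1/2}$ and $E\log\chi_i\ge\frac12\log i-C$. Thus

$$h(f\mid\eta)\ge E\log V_f-K\log d-CK. \tag{A.7}$$

*Step 3: an upper bound for each $h(f_j)$.* We claim that every nonconstant polynomial $v$ of degree at most $d$ satisfies

$$h(v)\le E\log|\nabla v|+C\Lambda. \tag{A.8}$$

Let $\tau=\Lambda^{-1/2}\le1$, and let $\xi'=\xi\cos\tau+\zeta\sin\tau$, where $\zeta$ is an independent copy of $\xi$. Put $\delta=|v(\xi)-v(\xi')|$ and $\kappa=\lceil\log\delta\rceil$. Let $U$ and $U'$ be the values of the distribution function of $v$ at $v(\xi)$ and $v(\xi')$. Both are uniform on $[0,1]$.

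For each integer $k$, the function $q_k(z)=P(|v-z|\le e^k)/(2e^k)$ is a probability density, and

$$q_\kappa(v(\xi))\ge|U-U'|/(2e\delta).$$

Comparing the density of $v$ with the mixture $\sum_kP(\kappa=k)q_k$ gives

$$h(v)\le\mathrm{Ent}(\kappa)+E\log\frac1{|U-U'|}+E\log\delta+\log(2e), \tag{A.9}$$

where $\mathrm{Ent}$ denotes discrete entropy. We bound the first three terms in turn.

By the Carbery–Wright bound, $E|\kappa-k_0|\le Cd^2$ for some integer $k_0$. Comparison with a two-sided geometric law gives $\mathrm{Ent}(\kappa)\le2\log d+C$.

For $0<t\le1$, the event $|U-U'|\le t$ puts both variables in one of at most $2/t$ intervals $[it,(i+2)t]$. Apply hypercontractivity with $\rho=\cos\tau$, noting that $(1-\rho)/(1+\rho)=\tan^2(\tau/2)\ge\tau^2/4$. This gives

$$P(|U-U'|\le t)\le8t^{\tau^2/4},\qquad\text{so}\qquad E\log\frac1{|U-U'|}\le32\Lambda .$$

Finally, $\varphi(\theta)=v(\xi\cos\theta+\zeta\sin\theta)$ is a stationary random trigonometric polynomial of degree at most $d$. We can write $|\varphi'(\theta)|=a\prod_l|e^{i\theta}-z_l|$ with at most $2d$ factors. By the mean value theorem,

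$$|\varphi(\theta+\tau)-\varphi(\theta)|\le|\varphi'(\theta)|\prod_l\Big(1+\frac{\tau}{|e^{i\theta}-z_l|}\Big).$$

The distance $|e^{i\theta}-z_l|$ is at least $1/\pi$ times the angle between $e^{i\theta}$ and $z_l$. Hence the average over $\theta$ of the logarithm of each factor is at most

$$\int_0^1\log(1+\tau/s)\,ds\le\tau\log(2e/\tau).$$

Also, $\varphi'(0)=\langle\nabla v(\xi),\zeta\rangle$, so $E\log|\varphi'(0)|\le E\log|\nabla v|$. By stationarity,

$$E\log\delta\le E\log|\nabla v|+2d\tau\log(2e/\tau)\le E\log|\nabla v|+C\Lambda .$$

Substituting the three bounds in (A.9) proves (A.8).

Combining (A.6), (A.7) and (A.8) gives

$$G_1(f)\le CK\Lambda+4\mathcal D(f).$$

For $K=1$ we have $\mathcal D(f)=0$, and the bound extends to all scores of degree at most $d$ by (A.4). The conclusion follows from (A.3) and Lemma A.1. $\square$
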